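# Online Caching with Minimax Regret: Optimistic Learning on Every Bipartite Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrusted request predictions can reduce the regret of a caching network, but the known library-independent guarantees grow with the square root of the number $d$ of caches that a user can reach. We determine the optimal dependence on the network. A convex program assigns to each bipartite network a number $\Lambda^\star$, which is at most $JC\ln(1+d)$ for $J$ caches of capacity $C$. We give a deterministic policy with regret at most $10\sqrt{(1+\Lambda^\star)\sum_t\|c_t-\tilde c_t\|_\infty^2}$, where $c_t$ is the utility gradient and $\tilde c_t$ its prediction. This replaces the Euclidean error in the theorem of Mhaisen, Iosifidis and Leith by the maximum-norm error, and reduces the dependence on $d$ from $\sqrt d$ to at most $\sqrt{\ln(1+d)}$. The policy can also use plain lists of recommended files. If the lists miss $L$ requests and gains are at most one, its regret is $O(\min\{L,\sqrt{\Lambda^\star L}\})$. For time-varying gains and a large library we prove a matching lower bound on every network, with arbitrary capacities. The logarithm is necessary even for the ordinary hit count. Finally, a self-tuning variant attains both the new bounds and the Euclidean bound, up to a constant, without knowing the network.

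## 1 Introduction

### 1.1 Motivation and Background

In a dense edge network, each user is within reach of many caches and can assemble a file from coded pieces held by several of them. The bipartite model [2] describes this situation. There are $J$ caches of capacity at most $C$ and a library of $N$ files, and each user location reaches at most $d$ caches. With one adversarial request in each of $T$ slots, Paschos et al. [3] obtained regret $O(\sqrt{dJCT})$ against the best static configuration.

Mhaisen, Iosifidis and Leith [1] added predictions of unknown quality to this model. Their main theorem states that

$$R_T\le 2\sqrt{1+JC}\,\sqrt{\sum_{t=1}^T\|c_t-\tilde c_t\|_2^2}. \tag{1}$$

The degree enters (1) through the norm, because $c_t$ has an entry for each cache that the requesting user reaches. With unit gains and users of degree $d$, a wrongly guessed request has squared error $2d$. Thus $L$ wrong guesses give the bound $2\sqrt{2d(1+JC)L}$. The degree-free worst case quoted in the discussion in [1] uses the value of this error for $d=1$.

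Later work carried the Euclidean approach over to uncoded files and proved it order-optimal for one cache [4]. The network bounds of [5], [6] concern a different model, in which all users make a request in every slot.

Entropic methods have also been applied, at the price of a dependence on the library. They were used for one cache in [7]. The optimistic bound of [8] has a maximum-norm error, but in our setting its prefactor is $JC\sqrt{\ln(N/C)}$. The algorithm of [9] gives $O(\sqrt{JCT\ln(N/C)})$ for approximate regret with uncoded files, without predictions.

This leaves a basic question: *how much regret must a given network pay for its prediction errors?* We answer it up to a universal constant.

### 1.2 Methodology and Contributions

Three observations lead to our policy. First, a request consumes at most one unit of data, however many caches it reaches. Multiplicative updates therefore have a per-slot cost that does not grow with the degree. Second, shifting the variables of cache $j$ by a number $\gamma_j$ removes the dependence on $N$. The shifts only double the per-slot cost if they sum to at most one around every user, and optimizing them defines $\Lambda^\star$. Third, a cache that prefetches the right file is ready for any user who may ask for it, so the requesting location need not be predicted.

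The tools have precedents. The two-sequence update is optimistic mirror descent [11]. Shifted entropy is used in competitive analysis [12] and in [8]. The step size follows AdaHedge [13] and its implicit version [14]. Harvey, Liaw and Soma [9] exploited bounded total reward through first-order regret bounds. Kwon and Perchet [10] proved the rate $\sqrt{T\log s}$ for experts with $s$-sparse gains, which is the closest analogue of our logarithm. The number $\Lambda^\star$ is a variant of the entropy of a convex corner [15]. Our lower bounds combine greedy dual fitting [16] with the methods of Fano and Assouad [17].

The contributions are the following.

- Theorem 1 bounds the regret by $\Lambda^\star$ and the maximum-norm errors, or by $\Lambda^\star$ and the number of requests outside the recommended lists.
- Theorem 2 shows that these bounds are optimal on each individual network when gains may vary with time. Theorem 3 shows that $\sqrt{\ln d}$ cannot be removed even for fixed unit gains.
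- Theorem 4 competes with the best shifts in hindsight. Its bound is never more than a constant times (1), and can be smaller by a factor of order $\sqrt d$.

**Paper Organization.** Sec. 2 sets up the model. Sec. 3 gives the policy and the main theorem, Sec. 4 the lower bounds, and Sec. 5 the self-tuning policy. Sec. 6 concludes.

## 2 System Model and Problem Statement

### 2.1 Model Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$ and $\delta_{1:t}=\sum_{\tau\le t}\delta_\tau$. A maximum over an empty set is zero.

**Network.** Location $i\in\mathcal I$ reaches a nonempty set $\mathcal S_i\subseteq\mathcal J=\{1,\dots,J\}$ of caches, and every cache is reached by some location. Cache $j$ has integer capacity $C_j\ge1$. Let

$$d=\max_i|\mathcal S_i|,\qquad C=\max_jC_j,\qquad K=\sum_jC_j .$$

**Caching.** Files have unit size and are coded, as in [1], [3]. The configurations form the set $\mathcal Y=\prod_j\mathcal Y_j$, where $\mathcal Y_j=\{v\in[0,1]^N:\sum_nv_n\le C_j\}$. The coordinates of $y_t\in\mathcal Y$ are written $y^t_{nj}$.

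**Requests.** After the policy chooses $y_t$, location $i_t$ requests file $n_t$. Each unit delivered by cache $j$ earns a gain $w_{tj}\ge0$, with $w_{tj}=0$ for $j\notin\mathcal S_{i_t}$. Requests and gains are arbitrary, and are revealed together.

**Routing.** The request is then routed optimally, which yields the utility

$$f_t(y)=\max\Big\{\sum_jw_{tj}z_j:\ 0\le z_j\le y_{n_tj},\ \sum_jz_j\le1\Big\}.$$

Routing also follows the request in [3] and in the proof of (1). If the gains are fixed and known, the optimal routing of every possible request can be chosen in advance. The formulation then coincides with the joint caching and routing problem of [1].

By linear programming duality,

$$f_t(y)=\min_{0\le\lambda\le\max_jw_{tj}}\Big\{\lambda+\sum_j(w_{tj}-\lambda)_+\,y_{n_tj}\Big\}. \tag{2}$$

In particular, $f_t$ is concave.

**Recommendations.** Before $y_t$ is chosen, each cache receives a *hint*. It consists of a level $b_{tj}\ge0$ and a set $\mathcal A_{tj}$ of files with $1\le|\mathcal A_{tj}|\le\max\{1,C_j/3\}$. The *uncovered* caches and their squared errors are

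$$\mathcal U_t=\big\{j:\ w_{tj}>b_{tj}\mathbf 1\{n_t\in\mathcal A_{tj}\}\big\},\qquad h_{tj}=w_{tj}(w_{tj}+2b_{tj})\,\mathbf 1\{j\in\mathcal U_t\}.$$

We accumulate the errors as

$$E_t=\sum_{\tau\le t}\max_jh_{\tau j},\qquad V_{tj}=\sum_{\tau\le t}h_{\tau j}.$$

Two sources of hints are of interest.

*List predictions.* The gains are at most a known $w$, and a recommender supplies a nonempty list of at most $\max\{1,\min_jC_j/3\}$ files. Every cache uses this list, with $b_{tj}=w$. If $L$ requests fall outside their lists, then $\mathcal U_t$ is nonempty in at most $L$ slots and $E_T\le3w^2L$.

*Gradient predictions.* As in [1], let $c^t_{nij}=w_{tj}\mathbf 1\{(n,i)=(n_t,i_t)\}$, and let $\tilde c_t$ be an arbitrary real vector predicting $c_t$. Cache $j$ finds a pair $(\hat n,\hat i)$ that maximizes $\tilde c^{\,t}_{nij}$. It uses $\mathcal A_{tj}=\{\hat n\}$ and $b_{tj}=2(\tilde c^{\,t}_{\hat n\hat ij})_+$. Then

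$$E_T\le12\sum_t\|c_t-\tilde c_t\|_\infty^2,\qquad \sum_jV_{Tj}\le12\sum_t\|c_t-\tilde c_t\|_2^2. \tag{3}$$

To see this, let $\xi=\max_{n,i}|c^t_{nij}-\tilde c^{\,t}_{nij}|$, so that $w_{tj}\le b_{tj}/2+\xi$. Suppose $j\in\mathcal U_t$. If $\hat n\ne n_t$, then $c^t_{\hat n\hat ij}=0$ and so $b_{tj}\le2\xi$. If $\hat n=n_t$, then $b_{tj}<w_{tj}\le b_{tj}/2+\xi$, and again $b_{tj}\le2\xi$. In both cases $w_{tj}\le2\xi$, so $h_{tj}\le12\xi^2$. This gives (3).

### 2.2 Problem Statement

**Benchmark.** The regret on a given sequence is

$$R_T=\max_{y\in\mathcal Y}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(y_t),$$

and $y^\star$ denotes a maximizer.

**Network complexity.** For $\gamma\in(0,1]^J$ let $\Lambda(\gamma)=\sum_jC_j\ln(1+1/\gamma_j)$. Define

$$\Lambda^\star=\min\Big\{\Lambda(\gamma):\ \gamma\in(0,1]^J,\ \sum_{j\in\mathcal S_i}\gamma_j\le1\ \text{ for all } i\in\mathcal I\Big\}, \tag{4}$$

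and let $\gamma^\star$ be the minimizer. Since $\gamma_j=1/d$ is feasible,

$$K\ln2\le\Lambda^\star\le K\ln(1+d)\le JC\ln(1+d).$$

Our aim is to show that $\Lambda^\star$ determines the best achievable regret.

## 3 Optimistic Bipartite Caching with Shifted Entropy

Fix $\gamma\in(0,1]^J$. For $x,x'\in[0,1]$ define

$$\phi_j(x,x')=(x+\gamma_j)\ln\frac{x+\gamma_j}{x'+\gamma_j}-x+x'=\int_{x'}^{x}\frac{x-r}{r+\gamma_j}\,dr, \tag{5}$$

and let $D_\gamma(y,u)=\sum_{n,j}\phi_j(y_{nj},u_{nj})$. This is the Bregman divergence of a shifted entropy.

For $s\in\mathbb R$ put

$$\Gamma_j(x,s)=\min\big\{1,\ (e^s(x+\gamma_j)-\gamma_j)_+\big\}.$$

It is nondecreasing in $s$, and $\Gamma_j(x,0)=x$. For $u\in\mathcal Y_j$ and $s\ge0$, the *push* of $u$ towards file $n$ is

$$P_j(u,n,s)=\arg\max_{v\in\mathcal Y_j}\Big\{sv_n-\sum_m\phi_j(v_m,u_m)\Big\}.$$

The policy keeps a state $u_t\in\mathcal Y$, with blocks $u^t_j\in\mathcal Y_j$, and a parameter $\sigma_t\ge0$. If $\sigma_t=0$, cache $j$ stores exactly the files of $\mathcal A_{tj}$. Otherwise, with $s=b_{tj}/\sigma_t$, it stores

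$$\begin{cases} y^t_j=P_j(u^t_j,\hat n,s) & \text{if }\mathcal A_{tj}=\{\hat n\},\\[2pt] y^t_{nj}=\Gamma_j(u^t_{nj},\pm s)\ \text{ for all } n & \text{if }|\mathcal A_{tj}|\ge2,\end{cases} \tag{6}$$

where the sign is $+$ for $n\in\mathcal A_{tj}$ and $-$ for the other files. After the request, the policy computes

$$u_{t+1}\in\arg\max_{u\in\mathcal Y}\{f_t(u)-\sigma_tD_\gamma(u,u_t)\}, \tag{7}$$

$$\delta_t=\big(f_t(u_{t+1})-\sigma_tD_\gamma(u_{t+1},u_t)-f_t(y_t)\big)_+ . \tag{8}$$

**Algorithm 1: Entropic Bipartite Caching.** The inputs are $\gamma$ and any $u_1\in\mathcal Y$. For $t=1,2,\dots$:

1. Set $\sigma_t=\delta_{1:t-1}/\Lambda(\gamma)$.
2. Receive the hints and store $y_t$ as described above.
3. Observe and serve the request.
4. Compute $u_{t+1}$ and $\delta_t$ from (7) and (8).

> **Theorem 1.** For every $\gamma\in(0,1]^J$, every $T$, and all requests, gains and hints, Algorithm 1 satisfies
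> $$R_T\le2\sqrt{1+\Lambda(\gamma)}\,\sqrt{E_T+\sum_j\gamma_jV_{Tj}} .$$
> With $\gamma=\gamma^\star$, it satisfies
> $$R_T\le10\sqrt{1+\Lambda^\star}\,\sqrt{\sum_{t=1}^T\|c_t-\tilde c_t\|_\infty^2}\qquad\text{for gradient predictions,}$$
> $$R_T\le w\min\Big\{2L,\ 5\sqrt{(1+\Lambda^\star)L}\Big\}\qquad\text{for list predictions.}$$

The proof uses three lemmas. The first bounds the divergence independently of the library.

**Lemma 1.** For $y,u\in\mathcal Y$ we have $D_\gamma(y,u)\le\Lambda(\gamma)$. If $0<\gamma'\le\gamma$ coordinatewise, then

$$D_{\gamma'}(y,u)-D_\gamma(y,u)\le2\big(\Lambda(\gamma')-\Lambda(\gamma)\big).$$

*Proof.* The function $\phi_j$ is nonnegative and jointly convex, and it vanishes at $(0,0)$ and $(1,1)$. Writing $(x,x')$ as the mean of two independent Bernoulli variables gives

$$\phi_j(x,x')\le x\,\phi_j(1,0)+x'\phi_j(0,1).$$

Sum over the files and use $\phi_j(1,0)+\phi_j(0,1)=\ln(1+1/\gamma_j)$. This proves the first claim.

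By the integral in (5), replacing $\gamma_j$ by $\gamma'_j$ increases $\phi_j(x,x')$ by at most

$$|x-x'|\int_0^1\Big(\frac1{r+\gamma'_j}-\frac1{r+\gamma_j}\Big)dr=|x-x'|\ln\frac{1+1/\gamma_j'}{1+1/\gamma_j}.$$

The second claim follows from $\sum_n|y_{nj}-u_{nj}|\le2C_j$. ∎

The next lemma says that prefetching anticipates any covered update, and does limited harm to the other files.

**Lemma 2.** Let $\sigma_t>0$ and $s=b_{tj}/\sigma_t$. The vector $y^t_j$ in (6) belongs to $\mathcal Y_j$, and:

(a) $y^t_{nj}+\gamma_j\ge e^{-s}(u^t_{nj}+\gamma_j)$ for every file $n$;

(b) $y^t_{nj}\ge P_j(u^t_j,n,s')_n$ for every $n\in\mathcal A_{tj}$ and $0\le s'\le s$.

*Proof.* Drop the indices $t,j$ from $u$, $y$, $\gamma$, $\Gamma$, $P$ and $\mathcal A$. The optimality conditions for the push give

$$P(u,n,s)_m=\Gamma\big(u_m,\ s\mathbf 1\{m=n\}-\mu\big), \tag{9}$$

where $\mu\ge0$ is the smallest value for which these numbers sum to at most $C_j$. The value $\mu=s$ makes each of them at most $u_m$, so $\mu\le s$. In both cases of (6), therefore, $y_n\ge\Gamma(u_n,-s)$. This proves (a).

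Let $v=P(u,n,s)$ and $v'=P(u,n,s')$. Adding their two optimality inequalities gives $(s-s')(v_n-v_n')\ge0$, which proves (b) for a single file. For a longer list, (9) gives $v'_n\le\Gamma(u_n,s)=y_n$.

It remains to check the capacity when $2\le k=|\mathcal A|\le C_j/3$. Put $x=1-e^{-s}$ and $U=\sum_{n\in\mathcal A}u_n\le k$. A listed file has $y_n-u_n\le x(y_n+\gamma)\le2x$, and any other file has $y_n\le(1-x)u_n$. Hence

$$\sum_ny_n\le U+2kx+(1-x)(C_j-U)\le C_j-x(C_j-3k)\le C_j. \qquad ∎$$

**Lemma 3.** For any $\gamma\in(0,1]^J$, $\sigma_t\ge0$ and $u_t\in\mathcal Y$,

$$f_t(y^\star)-f_t(y_t)\le\sigma_t\big(D_\gamma(y^\star,u_t)-D_\gamma(y^\star,u_{t+1})\big)+\delta_t. \tag{10}$$

Moreover, there is $z\ge0$ with $\sum_jz_j\le1$ such that

$$\delta_t\le\sum_{j\in\mathcal U_t}\min\Big\{w_{tj}z_j,\ \frac{h_{tj}(z_j+\gamma_j)}{2\sigma_t}\Big\}, \tag{11}$$

where the second entry is $+\infty$ if $\sigma_t=0$. In particular,

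$$\delta_t\le\max_{j\in\mathcal U_t}w_{tj}\le\sqrt{\max_jh_{tj}}. \tag{12}$$

*Proof.* Let $F$ be the objective in (7). The function $F+\sigma_tD_\gamma(\cdot,u_{t+1})$ is concave, since it equals $f_t$ plus an affine function. At $u_{t+1}$ it has the same directional derivatives as $F$, so it too is maximized there. Thus

$$F(y^\star)+\sigma_tD_\gamma(y^\star,u_{t+1})\le F(u_{t+1})\le f_t(y_t)+\delta_t,$$

which is (10).

Now let $z$ be an optimal routing for $f_t(u_{t+1})$. Write $y_j$, $u_j$ and $u_j^+$ for the coordinates $(n_t,j)$ of $y_t$, $u_t$ and $u_{t+1}$. The routing $\min\{z_j,y_j\}$ is feasible for $y_t$. Keeping only the requested file in the divergence, we get

$$F(u_{t+1})-f_t(y_t)\le\sum_j\Big[w_{tj}(z_j-y_j)_+-\sigma_t\phi_j(u_j^+,u_j)\Big]. \tag{13}$$

*Covered caches.* Let $j\notin\mathcal U_t$. We show that its term in (13) is nonpositive. This is clear if $w_{tj}=0$. Otherwise $n_t\in\mathcal A_{tj}$ and $w_{tj}\le b_{tj}$. If $\sigma_t=0$, then $y_j=1\ge z_j$.

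If $\sigma_t>0$, substitute (2) into (7). The resulting function is continuous, strictly concave in $u$ and convex in $\lambda$, on compact convex domains. It therefore has a saddle point $(u_{t+1},\lambda_t)$. For fixed $\lambda_t$ the maximization separates over the caches, so

$$u^{t+1}_j=P_j\big(u^t_j,\ n_t,\ (w_{tj}-\lambda_t)_+/\sigma_t\big). \tag{14}$$

Lemma 2(b) now gives $y_j\ge u_j^+\ge z_j$.

*Uncovered caches.* The term of $j\in\mathcal U_t$ is at most $w_{tj}z_j$. Suppose $\sigma_t>0$, and let $x=(z_j-u_j)_+$ and $s=b_{tj}/\sigma_t$. Since $0\le z_j-x\le u_j$, Lemma 2(a) gives

$$y_j+\gamma_j\ge e^{-s}(z_j-x+\gamma_j)\ge z_j-x+\gamma_j-s(z_j+\gamma_j).$$

Thus $(z_j-y_j)_+\le x+s(z_j+\gamma_j)$. If $x>0$, then $u_j<z_j\le u_j^+$, and (5) gives

$$\phi_j(u_j^+,u_j)\ge\int_{u_j}^{z_j}\frac{z_j-r}{z_j+\gamma_j}\,dr=\frac{x^2}{2(z_j+\gamma_j)}.$$

The same lower bound is trivial if $x=0$. The term of $j$ is therefore at most

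$$w_{tj}x-\frac{\sigma_tx^2}{2(z_j+\gamma_j)}+\frac{w_{tj}b_{tj}(z_j+\gamma_j)}{\sigma_t}\le\frac{(w_{tj}^2+2w_{tj}b_{tj})(z_j+\gamma_j)}{2\sigma_t},$$

where we maximized over $x$. The right side of (11) is nonnegative, so (11) follows, and with it (12). ∎

*Proof of Theorem 1.* Write $\Lambda=\Lambda(\gamma)$. The parameters $\sigma_t$ are nondecreasing and $0\le D_\gamma\le\Lambda$. Summing (10) by parts gives

$$R_T\le\sigma_T\Lambda+\delta_{1:T}\le2\delta_{1:T}. \tag{15}$$

Let $v_t=\max_jh_{tj}+\sum_j\gamma_jh_{tj}$. We have $2\sigma_t\delta_t\le v_t$ by (11), and $\delta_t^2\le v_t$ by (12). Hence

$$(\delta_{1:T})^2=\sum_t\big(2\delta_{1:t-1}\delta_t+\delta_t^2\big)=\sum_t\big(2\Lambda\sigma_t\delta_t+\delta_t^2\big)\le(1+\Lambda)\sum_tv_t .$$

This proves the general bound.

Since $h_{tj}=0$ outside $\mathcal S_{i_t}$, the constraints in (4) give

$$\sum_j\gamma_j^\star V_{Tj}\le E_T. \tag{16}$$

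So $R_T\le2\sqrt{2(1+\Lambda^\star)E_T}$ when $\gamma=\gamma^\star$. For gradient predictions, apply (3) and $2\sqrt{24}<10$. For lists, apply $E_T\le3w^2L$ and $2\sqrt6<5$. The bound $2wL$ follows from (12) and (15). ∎

**Discussion.** The policy does not need the horizon or the quality of the hints, and its bounds do not involve $N$. By (9) and (14), the update reduces to scalar searches, and only caches reached by the request change their state.

Consider unit gains, users of degree $d$, and $L$ wrongly guessed requests. Then (1) equals $2\sqrt{2d(1+JC)L}$, while Theorem 1 gives at most $5\sqrt{(1+JC\ln(1+d))L}$. The latter is smaller for every $d\ge7$, by a factor of order $\sqrt{d/\ln d}$.

The improvement can be larger. Suppose each of $I$ locations has a private cache, and all of them share $d-1$ further caches. Giving shift $1/2$ to the private caches and $1/(2d)$ to the shared ones shows that

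$$\Lambda^\star\le C\big(I\ln3+d\ln(1+2d)\big).$$

For $I\ge d\ln d$ this is $O(JC)$, so the whole factor $\sqrt d$ disappears.

Less also has to be predicted. If every request lies in its list, then $R_T\le0$, whichever listed file is chosen, from whichever location, and with whichever gains in $[0,w]$. In that situation (1) can still grow as $\sqrt T$.

The bounds extend to uncoded files by the standard rounding argument, cf. [4], [8]. Let the caches independently sample whole files with marginals $y_t$. We have

$$f_t(y)=\int_0^\infty\min\Big\{1,\sum_{j:\,w_{tj}>\lambda}y_{n_tj}\Big\}\,d\lambda,$$

and $1-\prod_j(1-x_j)\ge(1-1/e)\min\{1,\sum_jx_j\}$ for $x_j\in[0,1]$. Theorem 1 therefore bounds the expected $(1-1/e)$-regret on any sequence fixed in advance.

## 4 Limits of Optimistic Caching in Networks

We now show that (4) is the right quantity for each network separately. Call a sequence *$L$-blind* if it is fixed in advance, has $\tilde c_t=0$ for $t\le L$, and has $\tilde c_t=c_t$ for $t>L$. For list predictions, use a fixed list in the first $L$ slots and the requested file afterwards. With gains at most $w$, such a sequence has $\sum_t\|c_t-\tilde c_t\|_\infty^2\le w^2L$ and at most $L$ list misses.

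> **Theorem 2.** Fix any network and capacities. Let $N\ge2K$, $w>0$ and $1\le L\le T$. For every possibly randomized policy there is an $L$-blind sequence, with gains in $\{0,w\}$, on which
> $$\mathbb E R_T\ge\frac w{96}\min\big\{L,\sqrt{\Lambda^\star L}\big\}.$$

We first divide the storage into groups whose sizes account for $\Lambda^\star$.

**Lemma 4.** There are nonempty sets $G_1,\dots,G_M$, each contained in some $\mathcal S_i$, such that cache $j$ lies in exactly $C_j$ of them and the numbers

$$\alpha_g=\ln(1+|G_g|),\qquad a_j=\min_{g:\,j\in G_g}\alpha_g,\qquad A=\sum_jC_ja_j,\qquad Z=\sum_g|G_g|\alpha_g$$

satisfy $\Lambda^\star/2\le A\le Z\le\Lambda^\star$.

*Proof.* Call cache $j$ *live* while it lies in fewer than $C_j$ groups. Repeatedly choose a location with the most live neighbors, and let those neighbors be the next group. Stop when no cache is live. The group sizes are nonincreasing, so $a_j=\ln(1+m_j)$, where $m_j$ is the size of the last group containing $j$.

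Fix a location $i$, and order $\mathcal S_i$ as $j_1,j_2,\dots$ by nonincreasing index of last group. When the last group of $j_k$ was chosen, the caches $j_1,\dots,j_k$ were all live. Hence $m_{j_k}\ge k$. The shifts $\gamma_j=1/(m_j(m_j+2))$ therefore satisfy

$$\sum_{j\in\mathcal S_i}\gamma_j\le\sum_{k\ge1}\frac1{k(k+2)}=\frac34 .$$

They are feasible in (4), and $1+1/\gamma_j=(1+m_j)^2$. Thus $\Lambda^\star\le2A$.

The inequality $A\le Z$ follows from the definition of $a_j$. Finally, $\sum_{j\in G_g}\gamma^\star_j\le1$, and $\ln(1+1/x)$ is convex and decreasing. Jensen's inequality gives $\sum_{j\in G_g}\ln(1+1/\gamma_j^\star)\ge|G_g|\alpha_g$. Summing over $g$ gives $\Lambda^\star\ge Z$. ∎

*Proof of Theorem 2.* We construct a random $L$-blind sequence. By averaging, it suffices to bound the expected regret of every deterministic policy on it. Put $\rho=\frac13\min\{1,\sqrt{Z/L}\}$.

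*The sequence.* Give the groups disjoint sets $\mathcal N_g$ of $2|G_g|$ files each. This uses $2K$ files. Draw independent uniform injections $\theta_g:G_g\to\mathcal N_g$. The hidden configuration $y^\theta$ stores file $\theta_g(j)$ at cache $j$ for each group $G_g$ containing $j$. It is feasible, and it stores no file twice.

Given $\theta$, the first $L$ slots are independent. In each of them, file $n\in\mathcal N_g$ is requested with probability $\alpha_g/(2Z)$, from a fixed location that reaches all of $G_g$. Each cache $j\in G_g$ then independently has gain $w$ with probability

$$p_{gj}\big(1+\rho\,\mathbf 1\{\theta_g(j)=n\}\big),\qquad p_{gj}=\frac{a_j}{2\alpha_g}\le\frac12 .$$

All other gains are zero.

Every later slot requests a file of $y^\theta$ from a location that reaches its cache, with gain $w$ at that cache only. In these slots $y^\theta$ earns $w$ and no policy earns more, so we may ignore them.

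For $t\le L$, $n\in\mathcal N_g$ and $j\in G_g$,

$$\Pr(n_t=n,\ w_{tj}=w\mid\theta)=\frac{a_j}{4Z}\big(1+\rho\,\mathbf 1\{\theta_g(j)=n\}\big).$$

Using $f_t(y)\le\sum_jw_{tj}y_{n_tj}$, with equality for $y^\theta$, we obtain

$$\mathbb Ef_t(y^\theta)=\frac{w(1+\rho)A}{4Z},\qquad \mathbb Ef_t(y_t)\le\frac w{4Z}\sum_ja_j\big(C_j+\rho Y_{tj}\big), \tag{17}$$

where $Y_{tj}=\sum_{g:\,j\in G_g}\mathbb E\,y^t_{\theta_g(j),j}$. We claim that $Y_{tj}\le\frac34C_j$.

*The hidden files are hard to find.* Fix $g$ and $j\in G_g$, and condition on all hidden values other than $\theta_g(j)$. Then $\theta_g(j)$ is uniform on a set $\mathcal F\subseteq\mathcal N_g$ of $|G_g|+1$ files. With $s=a_j/2$, we have $|\mathcal F|\ge e^{2s}$.

Let $Q_n$ be the law of the first $t-1$ slots when $\theta_g(j)=n$, and let $\bar Q$ be the average of these laws over $n\in\mathcal F$. Let $Q_0$ be the law with the bias for the pair $(g,j)$ removed. The laws $Q_n$ and $Q_0$ differ only in one Bernoulli gain, and only in slots that request $n$. Bounding the Bernoulli relative entropy by the $\chi^2$-divergence gives

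$$\mathrm{KL}(Q_n\|Q_0)\le L\cdot\frac{\alpha_g}{2Z}\cdot\frac{\rho^2p_{gj}}{1-p_{gj}}\le\frac{L\rho^2a_j}{2Z}\le\frac s9 .$$

The average of $\mathrm{KL}(Q_n\|\bar Q)$ equals the average of $\mathrm{KL}(Q_n\|Q_0)$ minus $\mathrm{KL}(\bar Q\|Q_0)$. It is therefore also at most $s/9$.

Apply the variational inequality $\mathbb E_QX\le\mathrm{KL}(Q\|Q')+\ln\mathbb E_{Q'}e^X$, together with $e^{sx}\le1+(e^s-1)x$ on $[0,1]$. This yields

$$s\,\mathbb E_{Q_n}y^t_{nj}\le\mathrm{KL}(Q_n\|\bar Q)+(e^s-1)\,\mathbb E_{\bar Q}\,y^t_{nj}.$$

Average over $n\in\mathcal F$ and remove the conditioning. Since $\bar Q$ is the true conditional law of the observations,

$$\mathbb E\,y^t_{\theta_g(j),j}\le\frac19+\frac{e^s-1}{se^{2s}}\ \mathbb E\sum_{n\in\mathcal N_g}y^t_{nj}.$$

The coefficient equals $e^{-s}(1-e^{-s})/s$, which decreases in $s$. As $s\ge\frac12\ln2$, it is at most $(\sqrt2-1)/\ln2<3/5$. Now sum over the $C_j$ groups that contain $j$. Their file sets are disjoint, so the capacity constraint gives $Y_{tj}\le(\frac19+\frac35)C_j\le\frac34C_j$.

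*Conclusion.* By (17) and Lemma 4,

$$\mathbb ER_T\ge\frac{Lw\rho A}{16Z}=\frac w{48}\min\Big\{\frac{LA}Z,\ \frac{A\sqrt L}{\sqrt Z}\Big\}\ge\frac w{96}\min\big\{L,\sqrt{\Lambda^\star L}\big\}. \qquad ∎$$

The construction uses time-varying gains, which the model of [1] permits. The logarithm is also needed when all gains are constant.

> **Theorem 3.** Let $d$ be a power of two, $J$ a multiple of $2d$, $N\ge2dC$ and $1\le L\le T$. There is a network with $J$ caches of capacity $C$, at most $J$ locations of degree $d$, and fixed gain $1$ on every link, with the following property. For every possibly randomized policy there is an $L$-blind sequence on which
> $$\mathbb ER_T\ge\frac1{16}\min\Big\{L,\sqrt{JC\log_2(2d)\,L}\Big\}.$$

*Proof.* Let $k=\log_2(2d)$. Split the caches into blocks of $2^k$, and label each block by $\{\pm1\}^k$. A block has $2k\le2^k$ locations $(r,s)$, with $1\le r\le k$ and $s=\pm1$. Location $(r,s)$ reaches the $d$ caches of its block whose $r$th sign is $s$.

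In each block, independently place the first $2dC$ files into the $2dC$ unit storage positions by a uniform bijection. This is the hidden configuration. An *item* $o$ is a pair consisting of a block and one of these files, so there are $K=JC$ items. Let $\chi_{or}$ be the $r$th sign of the cache that holds $o$.

Put $\rho=\frac14\min\{1,\sqrt{Kk/L}\}$. In each of the first $L$ slots, draw $(o,r)$ uniformly. Request the file of $o$ from location $(r,s)$ of its block, where $s$ has probability $(1+\rho s\chi_{or})/2$. The hidden configuration earns $(1+\rho)/2$ in expectation. The later slots contain requests that it serves fully, and may again be ignored.

Consider a deterministic policy and a slot $t\le L$. Let $X^\pm_{or}\in[0,1]$ be the utility that $y_t$ would earn for item $o$ at location $(r,\pm1)$. The policy's expected utility is the average over $(o,r)$ of

$$\tfrac12\,\mathbb E\big[X^+_{or}+X^-_{or}\big]+\tfrac\rho2\,\mathbb E\big[\chi_{or}(X^+_{or}-X^-_{or})\big].$$

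The sum $X^+_{or}+X^-_{or}$ is at most the amount of the file stored in its block. Total storage is at most $K$, so the first term averages to at most $1/2$.

For the second term, fix $(o,r)$. Swap $o$ with the item in the same position of the cache whose label differs only in sign $r$. This pairs up the hidden configurations and reverses $\chi_{or}$. It changes the request law only at coordinate $r$ of the two swapped items. The relative entropy between the two histories is thus at most

$$\frac{2L}{Kk}\,\rho\ln\frac{1+\rho}{1-\rho}\le\frac{8L\rho^2}{Kk}\le\frac12 .$$

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$. Since $|X^+_{or}-X^-_{or}|\le1$, averaging within each pair gives $\mathbb E[\chi_{or}(X^+_{or}-X^-_{or})]\le1/2$.

The policy therefore earns at most $1/2+\rho/4$ per slot, and its expected regret is at least $L\rho/4$. ∎

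**Discussion.** Since $\Lambda^\star\ge\ln2$, Theorems 1 and 2 match. On every network with $N\ge2K$, the minimax regret with gains in $[0,w]$ and at most $L\le T$ list misses is

$$\Theta\Big(w\min\big\{L,\sqrt{\Lambda^\star L}\big\}\Big),$$

with universal constants. Taking $L=T$ settles the problem without predictions as well.

In the correctly predicted slots, the lower bound reveals the file, the location and all the gains. The upper bound uses only a list containing the file. The additional information therefore does not change the minimax order.

Theorem 3 also shows that no policy has a degree-free guarantee $O(\sqrt{JCT})$ for the hit count.

## 5 Optimistic Caching in Unknown Networks

The shifts $\gamma^\star$ are optimal for the worst sequence. Larger shifts are better when the errors affect only a few caches per slot. We now learn the shifts online, which also removes the need to know the graph.

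For $x>0$ let

$$\Lambda_t(x)=\min\Big\{\Lambda(\gamma):\ \gamma\in(0,1]^J,\ \sum_j\gamma_jV_{tj}\le x\Big\}.$$

If $E_t=0$, the *label* after slot $t$ is empty. Otherwise it is the pair $(p,q)$, where $p$ is the least integer with $E_t\le4^p$, and $q$ is the least integer with $\Lambda_t(4^p)\le4^q$. Since $\Lambda_t\ge\ln2$, we have $q\ge0$.

**Algorithm 2: Self-Tuning Bipartite Caching.** Start from any $u_1\in\mathcal Y$. For $t=1,2,\dots$:

1. If the label after slot $t-1$ is empty, set $\sigma_t=0$ and $\gamma_{tj}=1$ for all $j$.
2. If it is $(p,q)$, set $\sigma_t=2^{p-q}$ and $\gamma_{tj}=\big(1+V_{t-1,j}/(C_j\sigma_t^2)\big)^{-1}$.
3. Store $y_t$, serve the request and compute $u_{t+1}$ as in Sec. 3, using $\sigma_t$ and $\gamma_t$.

> **Theorem 4.** For every $T$ and all requests, gains and hints, Algorithm 2 satisfies
> $$R_T\le225\inf_{\gamma\in(0,1]^J}\sqrt{\Lambda(\gamma)\,\max\Big\{E_T,\ \sum_j\gamma_jV_{Tj}\Big\}} .$$

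*Proof.* If $E_T=0$, then (10) and (12) give $R_T\le0$. Otherwise put $\hat\Lambda=\Lambda_T(E_T)$. It suffices to prove

$$R_T\le225\sqrt{\hat\Lambda E_T}. \tag{18}$$

Indeed, given $\gamma$, let $r=\max\{1,\sum_j\gamma_jV_{Tj}/E_T\}$. Then $\hat\Lambda\le\Lambda(\gamma/r)\le r\Lambda(\gamma)$ by Bernoulli's inequality.

A *phase* is a maximal interval of slots that use the same label. The integer $p$ never decreases, and $q$ never decreases while $p$ is fixed. Each label therefore has at most one phase.

*One phase.* Consider a phase $[t_0,t_1]$ with label $(p,q)$, and let $\sigma=2^{p-q}$. The label after slot $t_1-1$ is $(p,q)$. Hence $E_{t_1-1}\le4^p$, and some $\gamma\in(0,1]^J$ has $\Lambda(\gamma)\le4^q$ and $\sum_j\gamma_jV_{t_1-1,j}\le4^p$.

Put $X_j=V_{t_1-1,j}/(C_j\sigma^2)$. From $2+X_j\le(1+1/\gamma_j)(1+\gamma_jX_j)$ we get

$$\Lambda(\gamma_{t_1})=\sum_jC_j\ln(2+X_j)\le\Lambda(\gamma)+\frac{4^p}{\sigma^2}\le2\cdot4^q. \tag{19}$$

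The shifts are nonincreasing within the phase. By Lemma 1, the divergence terms of (10) sum over the phase to at most

$$\sigma\Lambda(\gamma_{t_0})+2\sigma\big(\Lambda(\gamma_{t_1})-\Lambda(\gamma_{t_0})\big)\le4\cdot2^{p+q}.$$

Next we bound $\delta_t$ through (11). If $h_{tj}>\sigma^2$, we use the first entry of the minimum, for which $w_{tj}z_j\le h_{tj}z_j/\sigma$. If $h_{tj}\le\sigma^2$, we use the second. In that case $x=h_{tj}/(C_j\sigma^2+V_{t-1,j})$ is at most $1$, so

$$\frac{h_{tj}\gamma_{tj}}{2\sigma}=\frac{\sigma C_jx}2\le\sigma C_j\ln(1+x).$$

Together these give

$$\delta_t\le\frac{\max_jh_{tj}}\sigma+\sigma\sum_jC_j\ln\frac{C_j\sigma^2+V_{tj}}{C_j\sigma^2+V_{t-1,j}} .$$

Telescoping and using (19),

$$\sum_{t=t_0}^{t_1-1}\delta_t\le\frac{4^p}\sigma+\sigma\sum_jC_j\ln(1+X_j)\le3\cdot2^{p+q}.$$

The phase thus contributes at most $7\cdot2^{p+q}+\delta_{t_1}$ to the regret. The phase with the empty label contributes at most the $\delta_t$ of its last slot.

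By (12), the last slot of any phase has $\delta_{t_1}\le\sqrt{E_{t_1}}$. If another phase follows, with label $(p',q')$, this is at most $2^{p'}\le2^{p'+q'}$. Therefore

$$R_T\le\sqrt{E_T}+8\sum_{(p,q)}2^{p+q}, \tag{20}$$

where the sum is over the nonempty labels used.

*Summing the phases.* Let $p_T$ be the first entry of the label after slot $T$, so that $2^{p_T}<2\sqrt{E_T}$. Let $\hat\gamma$ attain $\hat\Lambda$. For $p=p_T-k$ with $k\ge0$, the vector $4^{-k}\hat\gamma$ is feasible for $\Lambda_t(4^p)$ at every $t\le T$. Hence

$$\Lambda_t(4^p)\le\hat\Lambda+kK\ln4\le(1+2k)\hat\Lambda .$$

Every label used with this $p$ has $2^q<2\sqrt{(1+2k)\hat\Lambda}$. These values of $2^q$ are distinct powers of two, so they sum to less than $4\sqrt{(1+2k)\hat\Lambda}$. By the Cauchy–Schwarz inequality,

$$\sum_{(p,q)}2^{p+q}\le8\sqrt{\hat\Lambda E_T}\sum_{k\ge0}2^{-k}\sqrt{1+2k}\le8\sqrt{12}\,\sqrt{\hat\Lambda E_T}.$$

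Substitute this into (20). Since $\hat\Lambda\ge\ln2$ and $64\sqrt{12}+1/\sqrt{\ln2}<225$, we obtain (18). ∎

**Discussion.** Evaluate Theorem 4 at $\gamma=\gamma^\star$ and at $\gamma=(1,\dots,1)$, using (3), (16) and $E_T\le\sum_jV_{Tj}$. A single policy then satisfies

$$R_T\le O\Bigg(\min\Bigg\{\sqrt{\Lambda^\star\sum_t\|c_t-\tilde c_t\|_\infty^2},\ \ \sqrt{K\sum_t\|c_t-\tilde c_t\|_2^2}\Bigg\}\Bigg).$$

As $K\le JC$, this recovers (1) up to a constant on every sequence. With lists, the same policy has regret $O(w\sqrt{\Lambda^\star L})$. It also adapts to the traffic: the constraint of a location in (4) can be dropped if none of its requests leaves a cache uncovered.

Table 1 compares the guarantees.

**Table 1.** Order of the regret for unit gains, users of degree $d\ge2$, and $L$ wrongly predicted requests.

| Result | What is predicted | Regret |
|---|---|---|
| Paschos et al. [3] | nothing | $O(\sqrt{dJCT})$ |
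| Mhaisen et al. [1] | file and location | $O(\sqrt{dJCL})$ |
| Theorems 1 and 4 | a list containing the file | $O(\sqrt{\Lambda^\star L})$, at most $O(\sqrt{JCL\ln d})$ |
| Theorem 3 (worst network, $L\ge JC\ln d$) | file and location | $\Omega(\sqrt{JCL\ln d})$ |

## 6 Conclusions

The cost of prediction errors in bipartite caching is governed by the value $\Lambda^\star$ of a packing program on the network. Overlapping coverage costs at most a factor $\sqrt{\ln(1+d)}$, and this factor can be unavoidable. A list of likely files is enough to reach the optimal order.

Some questions remain open. Our constants are not sharp, and for small degrees the constant in (1) can be better than ours. The lower bound for every network uses time-varying gains and $N\ge2K$. For fixed gains we have shown tightness on the networks of Theorem 3, and we do not know the exact order for each fixed weighted graph. As in the main theorem of [1], we have treated one request per slot and have not charged for fetching files.
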